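# How Much Coupling Does Depth Need? Exponentially Small Thresholds for Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin and Yun (2026) showed that a linear network of depth $L\ge3$, trained on equal diagonal entries from a vanishing initialization, finds a rank-one completion when its dynamics are coupled. Their initialization has a scale $\alpha$ and a coupling strength $1/m$. We ask how weak the coupling can be. For equal entries, their formulas place the transition at $m\asymp\alpha^{2-L}$. We show that this case is exceptional: whenever the largest entry is unique, a coupling of size $\exp(-c\,\alpha^{2-L})$ already gives rank one. Each smaller entry has its own explicit threshold, which we locate up to a constant factor, and we identify the limiting matrix between any two thresholds. For distinct entries, the rank passes through $1,2,\dots,d$ as the coupling weakens. The same thresholds govern unbalanced, nonsymmetric perturbations of the identity initialization, including Gaussian noise.

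## 1 Introduction

An overparameterized model can fit its data in many ways, and the training algorithm decides among them. Matrix completion makes this decision visible: we fit a product $W_L\cdots W_1$ to some entries of a matrix and inspect the rank of the result (Gunasekar et al., 2017; Arora et al., 2019). At depth two, the outcome depends on whether the observations form a connected graph (Bai et al., 2024). Deeper networks can find rank one even from the diagonal alone (Cohen et al., 2023; Menon, 2024).

Shin and Yun (2026) trace this difference to *coupled dynamics*. They start each layer with $\alpha$ on the diagonal and $\alpha/m$ elsewhere. For $L\ge3$ and equal observations, every fixed finite $m$ gives rank one as $\alpha\to0$, while $m=\infty$ gives full rank. The limits $\alpha\to0$ and $m\to\infty$ therefore do not commute, and the distinction between coupled and decoupled dynamics does not say which limit describes a given network. This raises three questions:

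- *How weak can the coupling be and still produce rank one?*
- *Which completions lie between the coupled and decoupled outcomes?*
- *Does the answer depend on the symmetry of the initialization?*

Section 3.1 explains the mechanism in a $2\times2$ example. Once the largest entry is learned, its coupling to each other entry grows exponentially, while that entry needs time of order $\alpha^{2-L}$ to be learned on its own. Section 3.2 determines the outcome of this race in every dimension and at every depth $L\ge3$. Section 4 removes the symmetry. Appendix A discusses related work.

## 2 Problem Setting

Fix $L\ge3$, $d\ge2$ and diagonal observations
$$w_1>w_2\ge\dots\ge w_d>0 .$$
The parameters are $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d\times d}$. Write $W_{b:a}=W_b\cdots W_a$ and $W=W_{L:1}$. Gradient flow on $\phi=\frac12\sum_j(W_{jj}-w_j)^2$ is
$$\dot W_l=W_{L:l+1}^\top\,\hat R\,W_{l-1:1}^\top,\qquad \hat R=\operatorname{diag}(w_j-W_{jj}). \tag{1}$$
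We initialize at
$$W_l(0)=\alpha\,(I+E_l/m),\qquad 1<m<\infty. \tag{2}$$

**Definition 1.** The initialization is **structured** if $E_l=aa^\top-I$ for all $l$, where $a$ is a fixed vector with entries at least $1$.

The all-ones vector $a$ gives the family of Shin and Yun. Its dynamics are coupled for every finite $m$ by their Proposition 3.2, whose proof for finite $m$ uses only the initialization.

All limits are taken as $\alpha\to0$, with $m=m(\alpha)$. We write $f\asymp g$ if $f/g$ stays between positive constants, and set
$$N=\frac{\alpha^{2-L}}{L-2},\qquad t_j=\frac N{w_j},\qquad g_j=1-\frac{w_j}{w_1},\qquad \kappa=w_1^{1-2/L}.$$
Without coupling, entry $j$ is learned at time $t_j+O(1)$.

## 3 Exponentially Weak Coupling Decides the Rank

### 3.1 Warm-up: Equal vs. Unequal Entries

Take $d=2$ and $a=(1,1)^\top$.

**Depth two.** If $L=2$, the flow conserves $W_{12}^2/(W_{11}W_{22})$. The final off-diagonal entry is $O(1/m)$ for every $\alpha$.

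**Equal entries.** If $L\ge3$ and $w_1=w_2$, Theorem 3.3 of Shin and Yun shows that the final singular values satisfy
$$\sigma_2^{(2-L)/L}-\sigma_1^{(2-L)/L}\sim 2(L-2)\,\alpha^{2-L}/m\qquad(m\to\infty).$$
So the transition occurs at $m\asymp\alpha^{2-L}$.

**Unequal entries.** The following heuristic suggests a different answer when $w_1>w_2$. Between $t_1$ and $t_2$, the first entry is fitted and the second has residual close to $w_2$. Linearizing (1) there shows that $W_{12}$ grows at rate $\kappa w_2$. The total gain is about $\exp(\kappa w_2(t_2-t_1))=\exp(\kappa g_2N)$. If this exceeds $m$, the existing singular vector rotates to fit $w_2$ before a second singular value can grow. Equal entries have $t_1=t_2$, so this period of growth is absent.

### 3.2 One Threshold for Each Entry

Let
$$\Psi_L(y)=\frac{y^{L-2}}{L-2}+\frac{y^{L-4}}{L-4}+\cdots,$$
where the sum ends with $y$ for odd $L$ and with $y^2/2+\log y$ for even $L$. For $j\ge2$, define
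$$m_j=\alpha^{g_j}\exp\Psi_L\!\left(\frac{w_1^{1/L}\,g_j^{1/(L-2)}}{\alpha}\right),\qquad\text{so that}\quad \log m_j\sim\kappa g_jN. \tag{3}$$
For $1\le k\le d$, define the rank-$k$ completion
$$W^{(k)}=zz^\top+\sum_{i=2}^k w_i\,e_ie_i^\top,\qquad z=\sqrt{w_1}\,e_1+\sum_{j>k}\sqrt{w_j}\,e_j .$$

**Theorem 3.1.** *Consider a structured initialization, and suppose that*
$$m/m_k\to\infty\qquad\text{and}\qquad m/m_{k+1}\to0, \tag{4}$$
*where the first condition is omitted if $k=1$ and the second if $k=d$. Then gradient flow converges to zero loss for all small $\alpha$, and $W(\infty)\to W^{(k)}$.*

The proof is in Appendix B. The largest entry absorbs entry $j$ into its rank-one component if $m\ll m_j$, and leaves it isolated if $m\gg m_j$. The entries closest to $w_1$ are the first to escape as the coupling weakens, and they do not merge with one another. The nonzero limiting singular values are $w_1+\sum_{j>k}w_j$ and $w_2,\dots,w_k$.

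The case $k=1$ includes every fixed $m$. It thus also proves, under our assumption on the $w_j$, the rank-one bias for unequal entries that Shin and Yun examined experimentally.

**Example.** For $L=3$ and $w_1=1$, the thresholds are
$$m_j=(\alpha e^{1/\alpha})^{1-w_j}.$$
With $w_2=1/2$ and $\alpha=10^{-2}$, this expression is about $5\times10^{20}$. The corresponding scale for equal entries is $1/\alpha=100$.

Two consequences follow directly from (3) and Theorem 3.1.

**Corollary 3.2.** *Suppose that $(L-2)\alpha^{L-2}\log m\to\ell\in[0,\infty]$, with $\ell\ne\kappa g_j$ for all $j\ge2$. Then the limit of $W(\infty)$ has rank*
$$1+\#\{j\ge2:\ w_1-w_j<\ell\,w_1^{2/L}\}.$$

**Corollary 3.3.** *Fix $0<q<1$. Give networks of all depths the same product scale $\alpha^L=\sigma\to0$ and the same $m=\exp(\sigma^{-q})$. For each fixed $L\ge3$, the limiting rank is $d$ if $L<2/(1-q)$, and $1$ if $L>2/(1-q)$.*

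Each added layer therefore responds to couplings that shallower networks ignore. The theorem also extends to blocks.

**Corollary 3.4.** *Observe $d$ diagonal blocks, where block $i$ has size $s_i$ and constant entries $w_i^*>0$. Suppose the numbers $w_i=s_iw_i^*$ are ordered as in Section 2. Start each layer with $\alpha$ on the diagonal and $\alpha/m$ elsewhere. Under (4), $W(\infty)\to UW^{(k)}U^\top$, where the columns of $U$ are the normalized indicator vectors of the blocks.*

**Remark.** Even if all observed values are equal, making one block larger than the others moves the transition from polynomial to exponential $m$.

## 4 General Perturbations of the Identity

A structured initialization is symmetric and exactly balanced. Neither property is responsible for the thresholds.

**Theorem 4.1.** *Suppose that (4) holds and $\liminf\alpha^{L-2}\log m>0$.*

*(a) Let $E_1,\dots,E_L$ be any fixed matrices with $(E_l)_{1j},(E_l)_{j1}>0$ for all $l$ and all $j\ge2$. Then the conclusion of Theorem 3.1 holds.*

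*(b) Let all entries of all $E_l$ be independent standard Gaussians. With probability tending to one, the flow converges to zero loss. Moreover, $W(\infty)$ converges in law to $SW^{(k)}S$, where $S$ is a uniformly random diagonal sign matrix.*

The proof is in Appendix C. It shows that departures from symmetry grow by at most $e^{o(N)}$, while the coupling grows by $e^{\Theta(N)}$.

**Remark.** The initialization $\alpha I$ is common in theory. Theorem 4.1 measures how precisely it must be realized in this problem: its outcome survives relative noise much smaller than $1/m_d$, and changes once the noise passes that scale. This amounts to $\Theta(\alpha^{2-L})$ digits of accuracy.

## 5 Conclusion

Deep networks amplify coupling exponentially during the plateaus created by unequal observations. This produces one transition for each distinct value below the largest observation, and we have located each transition up to a constant factor. We do not describe the limit inside the windows $m\asymp m_j$, or treat ties for the largest observation. For unstructured perturbations, our theorem covers all the thresholds but excludes subexponential $m$.

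## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
- S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS, 2019.
- Z. Bai, J. Zhao, Y. Zhang. Connectivity shapes implicit regularization in matrix factorization models for matrix completion. NeurIPS, 2024.
- H.-H. Chou, C. Gieshoff, J. Maly, H. Rauhut. Gradient descent for deep matrix factorization: Dynamics and implicit bias towards low rank. arXiv:2011.13772, 2020.
- N. Cohen, G. Menon, Z. Veraszto. Deep linear networks for matrix completion: An infinite depth limit. SIAM J. Appl. Dyn. Syst., 2023.
- D. D'Acunto, K. Kurdyka. Bounding the length of gradient trajectories. Ann. Polon. Math. 127, 2021.
- D. Gissin, S. Shalev-Shwartz, A. Daniely. The implicit bias of depth: How incremental learning drives generalization. ICLR, 2020.
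- S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.
- A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933, 2021.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. ICLR, 2021.
- G. Menon. The geometry of the deep linear network. arXiv:2411.09004, 2024.
- B. Shin, C. Yun. Implicit bias and loss of plasticity in matrix completion: Depth promotes low-rankness. ICLR, 2026. arXiv:2603.04703.
- E. Stone, P. Holmes. Random perturbations of heteroclinic attractors. SIAM J. Appl. Math. 50, 1990.
- J. Wang, H.-H. Chou. Stability of low-rank implicit regularization in perturbed deep matrix factorization. arXiv:2605.28613, 2026.
- J. Zhao, J. Wang, J. Yang, Z. Bai, Y. Zhang. Gradient flow dynamics and implicit bias of diagonal linear networks under infinitesimal initialization. arXiv:2607.12332, 2026.

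## A Further Related Works

The closest work is Shin and Yun (2026). Equal observations keep their singular vectors fixed, whereas our thresholds come from the rotation of those vectors. The time scale $\alpha^{2-L}$ is familiar from decoupled models (Gissin et al., 2020; Chou et al., 2020). Zhao et al. (2026) analyze vanishing initialization in diagonal networks, where rotation is impossible. Wang and Chou (2026) study stability under perturbations of the target matrix, with the identity initialization held fixed.

For commuting measurements, Gunasekar et al. (2017) and Arora et al. (2019) relate vanishing identity initialization to minimum nuclear norm. All the $W^{(k)}$ are positive semidefinite with the same trace, so that criterion does not distinguish them. Greedy low-rank descriptions (Li et al., 2021; Jacot et al., 2021) do not quantify how far the initialization must be from a decoupled one.

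The unforced form of equation (5) below is the one Li et al. (2021) use for deep symmetric factorizations. The principle that a perturbation of size $\varepsilon$ leaves a hyperbolic saddle in time of order $\log(1/\varepsilon)$ is classical; see Stone and Holmes (1990). Our saddles are degenerate, and the proof has to compare this exit with a competing slow one.

## B Proof for Section 3

Positive constants $c,C$ are independent of $\alpha$ and may change between lines. The $E_l$ may depend on $\alpha$ as long as they stay bounded.

### B.1 An Equation for Each Column

Set $p=L/2$, $T_*=2t_d$ and
$$X=W_LW_L^\top,\quad P=X^p,\quad r_j=w_j-P_{jj},\quad R=\operatorname{diag}(r_j),\quad h=\|RP\|_F,\quad \rho=\sup_{t\le T_*}\|W-P\|.$$
To reuse the argument in Appendix C, we work under the following condition.

**(S)** The weights are bounded on $[0,T_*]$ uniformly in $\alpha$. Either $\rho=0$, or both $m\ge e^{cN}$ and $\rho\le e^{o(N)}/m$.

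**Lemma B.1.** *Structured initializations satisfy (S) with $\rho=0$.*

*Proof.* The initial layers are equal and positive definite, hence balanced. By Arora et al. (2018), balancedness persists, $WW^\top=X^L$, and
$$\dot W=\sum_{l=1}^L(WW^\top)^{(l-1)/L}\hat R\,(W^\top W)^{(L-l)/L}.$$
This field is smooth on invertible matrices and tangent to the symmetric ones. So, while $W$ is invertible, it is positive definite and equals $P$. The decreasing loss bounds $\operatorname{tr}W$, hence $\|W_l\|=\|W\|^{1/L}$. Finally, $\frac d{dt}\log\det X=2\operatorname{tr}(RX^{p-1})$ is bounded, so $W$ stays invertible. ∎

We have $\dot W_LW_L^\top=\hat RW^\top$. Under (S), this identity and Lemma D.2 give, on $[0,T_*]$,
$$\dot X=RP+PR+O(\rho),\qquad \int_0^{T_*}h\,dt\le C. \tag{5}$$

The decoupled flow has $W_l=\operatorname{diag}(\lambda_j)$, where
$$\dot\lambda_j=\bar r_j\lambda_j^{L-1},\qquad \bar r_j=w_j-\lambda_j^L,\qquad \lambda_j(0)=\alpha .$$
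Put $\nu_j=\lambda_j^2$, $\Delta=X-\operatorname{diag}(\nu_j)$ and $\zeta_j=\Delta e_j$. Define
$$F(X,\nu)=p\int_0^1\big(sX+(1-s)\nu I\big)^{p-1}ds,$$
so that $X^p-\nu^pI=F(X,\nu)(X-\nu I)$ and $F(X,0)=X^{p-1}$. Substituting $Pe_j=\nu_j^pe_j+F(X,\nu_j)\zeta_j$ into (5) gives
$$\dot\zeta_j=M_j\zeta_j+O(\rho),\qquad M_j=\big(R+r_jI-2\nu_j^pe_je_j^\top\big)F(X,\nu_j). \tag{6}$$

At $\Delta=0$, the matrix $M_j$ equals a diagonal matrix $\bar M_j$. For $i\ne j$, its $i$th entry is
$$\gamma_{ij}=(\bar r_i+\bar r_j)F(\nu_i,\nu_j)\ge0 .$$
Its $j$th entry is $2(\bar r_j-\nu_j^p)F(\nu_j,\nu_j)\le\gamma_{jj}$. By Lemma D.1,
$$\|M_j-\bar M_j\|\le C\sigma^{L-3}\|\Delta\|^{1/2}\qquad\text{if }\ \|X\|,\nu_1\le\sigma^2\le C. \tag{7}$$

### B.2 The Linear Gain

We have $\lambda_1\ge\dots\ge\lambda_d$, and separation of variables gives
$$\frac{\lambda_j^{2-L}}{L-2}=w_j(t_j-t)+\int_\alpha^{\lambda_j}\frac{s\,ds}{w_j-s^L}. \tag{8}$$
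Thus $\lambda_j=O(\alpha)$ if $t_j-t\ge cN$, and $\lambda_j\to0$ if $t_j-t\to\infty$. If $t-t_j$ is bounded, then $\lambda_j,\bar r_j\ge c$. After $t_j$, the residual $\bar r_j$ decays exponentially.

For $j\ge2$, define the increasing function
$$y_j(t)=\frac{\alpha^2}{m}\exp\int_0^t\gamma_{1j}.$$

**Lemma B.2.** *Let $j\ge2$.*

*(a) For $t\le t_1$, $y_j\asymp(\alpha^2/m)(\lambda_1/\alpha)^{2-g_j}$. On $[t_1,t_j]$, we have $\gamma_{1j}\asymp1$ and $\log(my_j)=\kappa w_j(t-t_1)+o(N)$ uniformly. For $t\ge t_j$, $y_j\asymp m_j/m$.*

*(b) If $i\le j$ and $t_1\le s\le t$, then $\exp\int_s^t\gamma_{ij}\le Cy_j(t)/y_j(s)$.*

*(c) If $i\ge j$ and $t\le t_j$, then $y_i\le Cy_j$.*

*Proof.* (a) On $[0,t_1]$, we have $\lambda_j=O(\alpha)$ and $\bar r_1\ge c$, so
$$\gamma_{1j}\,dt=\big(2-g_j+O(\alpha/\lambda_1+\lambda_1^L)\big)\,d\lambda_1/\lambda_1 .$$
This gives the first claim, and $y_j(t_1)\asymp\alpha^{g_j}/m$.

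On $[t_1,t_j]$, we have $\lambda_1,\bar r_j\ge c$, so $\gamma_{1j}\asymp1$. Also $\gamma_{1j}=\kappa w_j+o(1)$ at distance at least $\sqrt N$ from the endpoints. This gives the second claim.

For the third, put $A=w_1^{1/L}$. Since $\bar r_1$ and $A-\lambda_1$ decay exponentially after $t_1$,
$$\int_{t_1}^\infty\gamma_{1j}\,dt=\int_{\lambda_j(t_1)}^{w_j^{1/L}}\frac{A^L-s^L}{(A^2-s^2)s^{L-1}}\,ds+O(1).$$
The integrand is $\sum_{0\le i\le(L-2)/2}A^{L-2-2i}s^{2i+1-L}+O(1)$. So the integral is $\Psi_L(A/\lambda_j(t_1))+O(1)$. By (8), $\lambda_j(t_1)^{2-L}=g_j\alpha^{2-L}+O(\alpha^2)$, and $\Psi_L(y)$ is a Lipschitz function of $y^{L-2}$ on $y\ge1$. Hence $y_j(\infty)\asymp m_j/m$. Finally, $\int_{t_j}^\infty\gamma_{1j}\le C$.

(b) Let $i\ge2$ and fix a large $K$. On $[t_1,t_i-K]$, we have $\gamma_{ij}\le C\lambda_i^{L-2}\le\gamma_{1j}$. Afterwards, monotonicity of $F$ gives $\gamma_{ij}-\gamma_{1j}\le C\bar r_i$, which has bounded integral there.

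(c) If $w_i=w_j$, the functions coincide. Otherwise, for a large fixed $K$, we have $\bar r_i\le\bar r_j$ and hence $\gamma_{1i}\le\gamma_{1j}$ until time $t_j-K$. The remaining time is bounded. ∎

**Lemma B.3.** *Let $m\ge e^{cN}$. There is a constant $b>0$, independent of the $E_l$, with the following property. At $T_0=t_1+bN$, we have $t_2-T_0\ge cN$ and, for $j\ge2$,*
$$y_j\le m^{-1/2},\qquad \Delta_{1j}=2(\bar E_j+o(1))\,y_j .$$
*Here $\bar E_j$ is a convex combination of the $2L$ numbers $(E_l)_{1j},(E_l)_{j1}$, with weights independent of the $E_l$. At the same time, $\Delta_{11}$ and all $\Delta_{ij}$ with $i,j\ge2$ have size at most $e^{o(N)}/m$.*

*Proof.* Along the decoupled flow, $\|\nabla^2\phi\|\le C\lambda_1^{L-2}$. The integral of this bound up to $T_0$ is at most $C\log(1/\alpha)+CbN$. For small $b$, all propagators of the linearization of (1) therefore have norm at most $m^{1/10}$. Also $y_j(T_0)\le m^{-1/2}$ by Lemma B.2(a).

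The linearized deviation is $O(m^{-0.9})$. While the true deviation is at most $m^{-0.85}$, Duhamel's formula bounds their difference by $CNm^{0.1-1.7}=O(m^{-3/2})$. So this error bound holds up to $T_0$, and it suffices to study the linearization.

For $i\ne j$, the $2L$ variations of $(W_l)_{ij},(W_l)_{ji}$ form a closed linear system. Its coefficients are products of the $\lambda$'s and $\bar r$'s, so they are nonnegative. The linearized $\Delta_{ij}$ is therefore a linear form in $(E_l)_{ij},(E_l)_{ji}$ with nonnegative coefficients. To find their sum, take $E_l=\mathbf 1\mathbf 1^\top-I$ and linearize (6), which is exact by Lemma B.1. The sum is $(2\alpha^2/m)\exp\int_0^{T_0}\gamma_{ij}$. This equals $2y_j$ for $i=1$. It is $O(\alpha^2/m)$ for $i,j\ge2$, since then $\gamma_{ij}=O(\alpha^{L-2})$.

The variations of $(W_l)_{jj}$ obey a closed system with matrix
$$\bar r_j\lambda_j^{L-2}(\mathbf 1\mathbf 1^\top-I)-\lambda_j^{2L-2}\mathbf 1\mathbf 1^\top .$$
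Its eigenvalues are at most $(L-1)\dot\lambda_j/\lambda_j$. So these variations grow by a factor at most $C\alpha^{1-L}=e^{o(N)}$. ∎

Write $Y_j=\sum_{i\ge j}y_i$ and $Y=Y_2$.

**Lemma B.4.** *Assume (S), $m\ge e^{cN}$, and $\bar E_j\ge c$ for all $j\ge2$. Suppose $T\in[T_0,T_*]$ satisfies*
$$Y(T)\to0,\qquad \int_{T_0}^TY^{1/2}\,dt\to0. \tag{9}$$
*Then $\Delta(T)\to0$, and $\zeta_j(T)=2\bar E_jy_j(T)(e_1+o(1))$ whenever $t_j\ge T$.*

*Proof.* We have $y_j(T_0)\ge e^{cN}/m$. So $N\rho$, and the entries bounded in the last sentence of Lemma B.3, are $o(y_j(T_0))$ for every $j\ge2$.

Fix a large $K$. Work on the maximal subinterval of $[T_0,T]$ starting at $T_0$ on which $|\Delta_{11}|\le Y$ and $|\zeta_j|\le KY_j$ for all $j\ge2$. For $j\ge2$ and $i\le j$, equations (6) and (7) give
$$\dot\Delta_{ij}=(\bar M_j)_{ii}\Delta_{ij}+O_K(Y^{1/2}Y_j)+O(\rho).$$
For $s\le t$, we have
$$\frac{y_j(t)}{y_j(s)}\,Y_j(s)\le CY_j(t).$$
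This follows from Lemma B.2(c) if $s\le t_j$, and from Lemma B.2(a) otherwise. Duhamel's formula, Lemma B.2(b) and (9) now give, uniformly in $t$,
$$\Delta_{ij}=2\bar E_jy_j\,\mathbf 1_{i=1}+o(Y_j). \tag{10}$$
By symmetry of $\Delta$, (10) also holds for $i>j$.

Since $(\bar M_1)_{11}\le-c$ after $T_0$, we also have
$$|\Delta_{11}|\le|\Delta_{11}(T_0)|+O_K(Y^{3/2}+\rho)=o(Y).$$
These bounds improve the assumed ones, so they hold up to $T$. If $T\le t_j$, then $Y_j(T)\le Cy_j(T)$, and (10) gives the claim. ∎

### B.3 Absorption of the Remaining Entries

We now leave the linear regime. Fix $k$ and define
$$u=\frac{Xe_1}{X_{11}},\quad x=\sqrt{X_{11}}\,u,\quad \Pi=I-ue_1^\top,\quad Z=\Pi X\Pi^\top=X-xx^\top,\quad Z_0=\sum_{i=2}^kw_i^{1/p}e_ie_i^\top .$$
For $j>k$, write $\zeta_j=X_{1j}u+v_j$, where $v_j=\Pi\zeta_j=(Z-\nu_jI)e_j$. We control two kinds of error:
$$\mathcal E=\|Z-Z_0\|+\sum_{i=2}^k|X_{1i}|,\qquad \chi_j=\frac{|v_j|+N\rho}{X_{1j}} .$$

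**Lemma B.5.** *Assume (S), and suppose that at some time $T\le\frac32t_d$:*

- *(H1) $X_{11}\ge c$ and $\mathcal E\to0$;*
- *(H2) for each $j>k$, we have $X_{1j}>0$, $\chi_j\to0$ and $t_j-T\to\infty$;*
- *(H3) for each $j>k$, $\ \limsup\dfrac{\log(1/X_{1j})}{t_j-T}<\kappa w_j$.*

*Then the flow converges to zero loss for small $\alpha$, and $W(\infty)\to W^{(k)}$.*

*Proof.* We have $\dot X_{jj}=2r_jP_{jj}+O(\rho)$, and $r_j>0$ when $X_{jj}$ is small. So once $X_{jj}$ exceeds a positive constant, it stays above a positive constant until $T_*$. From then on, $|r_j|\le h/P_{jj}\le Ch$. In particular, $u$ and $\Pi$ stay bounded.

Fix $\varepsilon\in(0,1)$ so that each limit superior in (H3) is below $(1-\varepsilon)^2\kappa w_j$. Put $S_j=T+(1-\varepsilon)(t_j-T)$, so that $\lambda_j(S_j)\to0$. Choose a positive $\eta\to0$ that bounds $\mathcal E(T)$, $N\rho$, and $\chi_j(T),\lambda_j(S_j)$ for all $j>k$.

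Fix a small $\delta>0$. Call $j>k$ *waiting* until the first time $t\ge T$ with $X_{1j}\ge\delta$. Call all other indices *active*. Active indices satisfy $|r_j|\le Ch$.

Work on the maximal subinterval of $[T,T_*]$ starting at $T$ on which $\mathcal E\le\sqrt\eta$ and every waiting $j$ satisfies
$$X_{1j}>0,\qquad\chi_j\le\sqrt\eta,\qquad t\le S_j .$$
A waiting index has $P_{jj}\le C\delta^2+o(1)$ with $C$ independent of $\delta$. We choose $\delta$ so that this gives $r_j\ge(1-\varepsilon)w_j$.

**Step 1: Matrix estimates.** Setting the coordinates $2,\dots,k$ of $x$ to zero changes it by $O(\mathcal E)$ and makes it orthogonal to the range of $Z_0$. Lemma D.1 and $\Pi x=0$ therefore give
$$P=|x|^{L-2}xx^\top+Z_0^p+O(\mathcal E),\qquad \Pi P=Z_0^p+O(\mathcal E),\qquad \Pi X^{p-1}=Z_0^{p-1}+o(1). \tag{11}$$
In particular,
$$\Pi X^{p-1}u=\Pi Pe_1/X_{11}=O(\mathcal E). \tag{12}$$
Each eigenvalue of $X$ is at least $c$ or is $o(1)$. Hence $\|RX^{p-1}\|\le Ch+o(1)$. For waiting $j$, we have $F(X,\nu_j)=X^{p-1}+O(\eta)$, so
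$$M_j=(R+r_jI)X^{p-1}+O(\eta),\qquad \|\Pi M_j\|\le r_jw_2^{1-2/L}+Ch+o(1). \tag{13}$$

**Step 2: Waiting entries grow.** For waiting $j$,
$$P_{1j}=e_1^\top F(X,\nu_j)\zeta_j=X_{1j}\big(P_{11}/X_{11}+o(1)\big).$$
Since $r_jP_{1j}\le h$, this gives $X_{1j}\le Ch$. By Lemma D.1(iii), $P_{11}/X_{11}\ge P_{11}^{1-1/p}\ge\kappa-Ch$. Using $\dot X_{1j}=(r_1+r_j)P_{1j}+O(\rho)$, we obtain
$$\frac d{dt}\log X_{1j}\ge\kappa r_j-Ch-o(1). \tag{14}$$

**Step 3: Waiting columns stay aligned.** We have $\dot u=\Pi(R+r_1I)X^{p-1}u+O(\rho)$ and
$$\dot v_j=\Pi M_jv_j+X_{1j}(\Pi M_ju-\dot u)+O(\rho).$$
By (12) and (13),
$$\Pi M_ju-\dot u=(r_j-r_1)\Pi X^{p-1}u+O(\eta)=O(\mathcal E+\eta).$$
Since $\kappa>w_2^{1-2/L}$, equations (13) and (14) give $\dot\chi_j\le(-c+Ch)\chi_j+C(\mathcal E+\eta)$ almost everywhere. Let $\mathcal E^*(t)=\sup_{[T,t]}\mathcal E$. Because $\int h\le C$,
$$\chi_j\le C(\eta+\mathcal E^*). \tag{15}$$

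**Step 4: The remainder barely moves.** Since $\Pi Xe_1=0$,
$$\dot Z=\Pi\dot X\Pi^\top=\sum_jr_j\big[(\Pi e_j)(\Pi Pe_j)^\top+(\Pi Pe_j)(\Pi e_j)^\top\big]+O(\rho).$$
By (11), an active index contributes $O(h\mathcal E)$, apart from the term $2r_iw_ie_ie_i^\top$ when $2\le i\le k$.

For a waiting index, (12) and $X_{1j}\le Ch$ give
$$\Pi Pe_j=\nu_j^pe_j+\Pi F(X,\nu_j)(X_{1j}u+v_j)=O\big(\nu_j^p+h(\mathcal E+\eta+\chi_j)\big).$$
Here $\int_T^{S_j}\nu_j^p\le C\nu_j(S_j)\le C\eta^2$, because $\dot\nu_j=2\bar r_j\nu_j^p$.

Now let $2\le i\le k$. Then $\dot X_{1i}=O(h\mathcal E+\rho)$. Lemma D.1(iii) gives $P_{ii}=X_{ii}^p+O(\mathcal E^2)$, and $\mathcal E^2\le\eta$. Thus
$$\dot X_{ii}=2\big(w_i-X_{ii}^p+O(\eta)\big)P_{ii}.$$
So $X_{ii}$, and hence $Z_{ii}=X_{ii}-x_i^2$, stays within $C\eta$ of $w_i^{1/p}$.

Combining these estimates with (15),
$$\mathcal E^*(t)\le C\eta+C\int_T^th\,\mathcal E^* .$$
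Grönwall's inequality gives $\mathcal E\le C\eta$, and then $\chi_j\le C\eta$ for waiting $j$.

**Step 5: Conclusion.** By (14), $X_{1j}$ stays positive while $j$ waits. If $j$ waited until $S_j$, then (14) and (H3) would give $\log X_{1j}(S_j)\to\infty$, which is impossible. So the interval extends to $T_*$, and every index is active on $[\frac32t_d,2t_d]$.

At some time $t^*$ in that interval, $h\le C/N$, so all $r_j=o(1)$. For $j>k$, the coordinate $x_j$ is positive at activation and $x_j^2\ge c$ afterwards, so it stays positive. Now (11) gives $W(t^*)=W^{(k)}+o(1)$.

After $t^*$, the decreasing loss keeps $W_{jj}\ge w_j/2$. While $\|\theta-\theta(t^*)\|\le1$, the identity $\hat RW^\top=\dot W_LW_L^\top$ gives $\sqrt\phi\le C\|\dot\theta\|$. Hence $\frac d{dt}\sqrt\phi\le-c\|\dot\theta\|$ and $\dot\phi\le-c\phi$. The remaining trajectory has length $O(\sqrt{\phi(t^*)})=o(1)$ and converges to zero loss. ∎

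### B.4 Proof for Theorem 3.1

By passing to subsequences, we may assume that $(\log m)/N\to\ell\in[0,\infty]$, and that $m$ is bounded or tends to infinity. We verify (H1)–(H3) in each case.

**Case 1 ($\ell>0$).** We use only (S) and $\bar E_j\ge c$. For a structured initialization, $\bar E_j=a_1a_j\ge1$. If $k<d$, then (4) gives $w_k>w_{k+1}$ and $\ell\le\kappa g_{k+1}$.

We will choose $T$ satisfying (9), with $T-t_k\to\infty$ and $t_j-T\to\infty$ for $j>k$. Lemma B.4 then gives (H1), (H2) and $X_{1j}(T)\asymp y_j(T)$ for $j>k$. Moreover, Lemma B.2(a) gives
$$\log\frac1{y_j(T)}=\kappa w_j(t_j-T)-(\kappa g_j-\ell+o(1))N .$$
So (H3) holds for every $j>k$ with $\ell<\kappa g_j$.

*Suppose $k=d$ or $\ell<\kappa g_{k+1}$.* If $k=1$, take $T=T_0$. Otherwise, Lemma B.2 gives the following bounds on $[T_0,t_k]$, for $i\ge2$:
$$y_i\le Cm_i/m\le e^{-cN}\quad(w_i>w_k),\qquad y_i\le C\frac{m_k}{m}e^{-c(t_k-t)}\quad(w_i\le w_k).$$
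So (9) holds at $t_k$. The growth rates are bounded, so it also holds at $T=t_k+s$ if $s\to\infty$ slowly enough.

*Suppose $k<d$ and $\ell=\kappa g_{k+1}$.* Put $\Lambda=y_{k+1}(t_{k+1})\asymp m_{k+1}/m$. Then $\Lambda\to\infty$ and $\log\Lambda=o(N)$. Choose $T\in[T_0,t_{k+1}]$ with $y_{k+1}(T)=1/\log\Lambda$. Lemma B.2(a) gives
$$t_{k+1}-T\asymp\log\Lambda,$$
so in particular $T-t_k\to\infty$. On $[T_0,T]$, we have $y_i\le e^{-cN}$ for $2\le i\le k$, and $y_i\le Ce^{-c(T-t)}/\log\Lambda$ for $i>k$. This proves (9). If $w_j=w_{k+1}$, the ratio in (H3) is $O(\log\log\Lambda/\log\Lambda)\to0$.

In the two remaining cases $\ell=0$, so $k=1$ and $Z_0=0$. Fix a small constant $\beta>0$, below $\lambda_1(t_1)$ for all small $\alpha$. While $\|X\|\le2\beta^2$, we have $R\ge0$, $r_1\ge(w_1+w_2)/2$ and
$$\dot X_{11}\ge2(w_1-X_{11}^p)X_{11}^p .$$
Hence $X_{11}\ge\nu_1$ during that time, and both stopping times $T$ below satisfy $T\le t_1$. In particular, $t_j-T\ge cN$ and $\nu_j=O(\alpha^2)$ for $j\ge2$.

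**Case 2 ($\ell=0$ and $m\to\infty$).** Fix $K>1$ and run the flow until $\lambda_1=K\alpha$. In the variables $X/\alpha^2$ and $\alpha^{L-2}t$, continuous dependence gives $\Delta=o(\alpha^2)$. By (7), $\int\|M_j-\bar M_j\|\to0$.

Apply (6) and Lemma B.2(a). At this time, for $j\ge2$, the first coordinate of $\zeta_j$ is $\asymp K^{2-g_j}\alpha^2/m$, and its other coordinates are $O(\alpha^2/m)$. The constants do not depend on $K$. Letting $K\to\infty$ slowly, we reach a time at which
$$\nu_j+X_{1j}=o(X_{11}),\qquad \zeta_j=X_{1j}(e_1+o(1)),\qquad X_{1j}\ge\alpha^2/m\qquad(j\ge2). \tag{16}$$

We show that (16) persists until the first time $T$ with $X_{11}=\beta^2$. Put $\vartheta_j=|\zeta_j-X_{1j}e_1|/X_{1j}$. Suppose that all $\vartheta_j\le1$, and that the ratios $(\nu_j+X_{1j})/X_{11}$ have at most doubled. Then $X=X_{11}(e_1e_1^\top+o(1))$, so
$$M_j=X_{11}^{p-1}\big((r_1+w_j)e_1e_1^\top+o(1)\big).$$
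In the clock $X_{11}^{p-1}dt$, the logarithmic derivatives of $X_{11}$, $X_{1j}$ and $\nu_j$ are respectively
$$2r_1+o(1),\qquad r_1+w_j+o(1),\qquad o(1),$$
and $\vartheta_j'\le-c\vartheta_j+o(1)$. So the ratios decrease, $X_{1j}$ increases, and $\vartheta_j$ stays $o(1)$. At $T$, (16) gives (H1)–(H3).

**Case 3 ($m$ bounded).** Let $T$ be the first time with $\|X\|=\beta^2$. Until then $R\ge0$, so by (1) every entry of every layer stays at least $\alpha/m$.

The second eigenvalue $\omega$ of $X$ starts at $\alpha^2(1-1/m)^2$ and satisfies $\dot\omega\le2w_1\omega^p$ almost everywhere. Since $T\le t_1$,
$$\omega^{1-p}\ge\alpha^{2-L}\big((1-1/m)^{2-L}-1\big)\ge c\,\alpha^{2-L}.$$
Thus $X=\psi\psi^\top+O(\alpha^2)$, where $\psi$ is $W_L$ applied to its top right singular vector. That singular vector can be taken nonnegative by the Perron–Frobenius theorem, so $\psi_1\ge\alpha/m$.

We have $P_{11}\ge\|X\|^{p-1}\psi_1^2$ and $P_{jj}\le\|X\|^{p-1}X_{jj}$. In the clock $d\tau=\|X\|^{p-1}dt$, therefore,
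$$X_{11}'\ge2w_2\max\{X_{11}-C\alpha^2,\,c\alpha^2\},\qquad X_{jj}'\le2w_2X_{jj}\quad(j\ge2).$$
So $X_{11}\ge c\alpha^2e^{2w_2\tau}$ and $X_{jj}\le C\alpha^2e^{2w_2\tau}$. It follows that $X_{11}(T)\ge c$, and hence $\psi_1(T)\ge c$.

For any vector $q$, we have $q^\top Zq=\min_s(q+se_1)^\top X(q+se_1)$. Choosing $q+se_1\perp\psi$ shows that $\|Z(T)\|=O(\alpha^2)$, so $v_j(T)=O(\alpha^2)$. Positivity of $W_L$ gives $X_{1j}\ge(\alpha/m)\sqrt{X_{11}}\ge c\alpha$ at $T$. This proves (H1)–(H3). ∎

### B.5 Proof for Corollary 3.4

Consider layers of the form $U\tilde W_l U^\top+\mu(I-UU^\top)$, and write $\tilde W=\tilde W_{L:1}$. Their residual on the observed blocks is
$$U\operatorname{diag}(w_i-\tilde W_{ii})U^\top-\mu^L(I-UU^\top).$$
So this form is preserved, the $\tilde W_l$ follow (1), and $\dot\mu=-\mu^{2L-1}$. The initialization has this form, with $\mu=\alpha(1-1/m)$ and $\tilde W_l$ structured with $a_i=\sqrt{s_i}$. Since $\mu(t)\to0$, Theorem 3.1 gives the result. ∎

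## C Proof for Section 4

**Lemma C.1.** *If $m\ge e^{cN}$ and the $E_l$ are bounded, then (S) holds.*

*Proof.* Define $\theta^\dagger$ by $W_l^\dagger=W_{L+1-l}^\top$. This isometry transposes $W$ and preserves $\phi$, so $\theta^\dagger$ also follows gradient flow. Put $\theta^\circ=(\theta+\theta^\dagger)/2$ and $\xi=(\theta-\theta^\dagger)/2$. Fix a large $K$, and work on the maximal initial subinterval of $[0,T_*]$ where $\|\theta\|\le K$ and $\|\xi\|\le m^{-1/2}$.

**Step 1: Comparing $W$ with $P$.** By (1), the matrices $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ are conserved. They are $O(1/m)$, so
$$WW^\top=X^L+O_K(1/m),\qquad\|W_l\|^2=\|X\|+O(1/m).$$
Since $\dot X=\hat RW^\top+W\hat R$, the least eigenvalue $\omega$ of $X$ satisfies $\dot\omega\ge-C\omega^p-O_K(m^{-1/2})$. As $T_*=O(\alpha^{2-L})$, it follows that $\omega\ge c\alpha^2$.

The product $W^\circ$ at $\theta^\circ$ is symmetric, and $(W^\circ)^2=X^L+O_K(1/m+\|\xi\|)$. So $W^\circ$ never becomes singular and remains positive definite. Taking square roots,
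$$\|W-P\|\le C_K\,\alpha^{-L}(1/m+\|\xi\|). \tag{17}$$
The decreasing loss now bounds $\operatorname{tr}P$, and hence $\|\theta\|$, independently of $K$. So the constraint $\|\theta\|\le K$ is never reached. As in (5), $\int h\le C$ on our interval.

**Step 2: Asymmetry grows subexponentially.** We have
$$\dot\xi=-\nabla^2\phi(\theta^\circ)\xi+O(\|\xi\|^3).$$
Write $W^\circ=W_L^\circ HW_L^{\circ\top}$, where $H=W^\circ_{L-1:2}$ is positive definite. Let $q_j$ be row $j$ of $W_L^\circ$, and let $\xi_j$ be row $j$ of the last layer of $\xi$. Column $j$ of the first layer of $\xi$ is $-\xi_j$. Hence, at $\theta^\circ$,
$$D^2W_{jj}[\xi,\xi]=-2\xi_j^\top H\xi_j+O(|q_j|\|\xi\|^2).$$

Put $r_j^\circ=w_j-W^\circ_{jj}$. If $r_j^\circ<0$, then $|q_j|\ge c$. For either sign of $r_j^\circ$, therefore,
$$-\nabla^2\phi(\theta^\circ)[\xi,\xi]\le\sum_jr_j^\circ D^2W_{jj}[\xi,\xi]\le C\sum_j|r_j^\circ||q_j|\,\|\xi\|^2 .$$
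By (17) and $|r_j|X_{jj}^p\le h$, we have $|r_j^\circ||q_j|\le Ch^{1/L}+e^{-cN}$. Hölder's inequality gives $\int h^{1/L}\le CN^{1-1/L}$, so
$$\|\xi\|\le\frac Cm\exp\big(CN^{1-1/L}\big)=\frac{e^{o(N)}}m .$$
Thus the interval extends to $T_*$, and (17) proves (S). ∎

**Proof of Theorem 4.1.** Lemma C.1 gives (S). In (a), the convex combinations $\bar E_j$ are bounded below by a positive constant. Case 1 of Appendix B.4 applies.

In (b), the $\bar E_j$ are independent centered Gaussians with variance at least $1/(2L)$. Put $S=\operatorname{diag}(1,\operatorname{sgn}\bar E_2,\dots,\operatorname{sgn}\bar E_d)$. Conjugating every layer by $S$ preserves the flow and replaces $\bar E_j$ by $|\bar E_j|$.

Our arguments allow the $E_l$ to depend on $\alpha$. So, for each fixed $K$, the flow converges to zero loss for small $\alpha$ and $SW(\infty)S\to W^{(k)}$, uniformly on the event
$$\max_l\|E_l\|\le K,\qquad\min_j|\bar E_j|\ge1/K .$$
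The probability of this event tends to one as $K\to\infty$, uniformly in $\alpha$. The signs are independent and uniform, and fixing $S_{11}=1$ does not change the law of $SW^{(k)}S$. ∎

## D Useful Lemmas

**Lemma D.1.** *Let $X,X'$ be positive semidefinite with norms at most $\sigma^2$, and let $0\le\nu,\nu'\le\sigma^2$. Then:*

*(i) $\|X^p-X'^p\|\le C\sigma^{L-2}\|X-X'\|$.*

*(ii) $\|F(X,\nu)-F(X',\nu')\|\le C\sigma^{L-3}(\|X-X'\|+|\nu-\nu'|)^{1/2}$.*

*(iii) $X_{jj}^p\le(X^p)_{jj}\le\sigma^{L-2}X_{jj}$. If also $X_{jj}\ge c$ and $\sigma\le C$, then $(X^p)_{jj}-X_{jj}^p\le C\sum_{i\ne j}X_{ij}^2$.*

*Proof.* (i) A scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm.

(ii) In the integral defining $F$, write $A^{p-1}=(A^{1/2})^{L-2}$ and use the standard inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$.

(iii) The spectral measure of $X$ at $e_j$ is supported in $[0,\sigma^2]$. It has mean $X_{jj}$ and variance $\sum_{i\ne j}X_{ij}^2$. Apply Jensen's inequality, the bound $s^p\le\sigma^{L-2}s$, and Taylor's formula at the mean. ∎

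**Lemma D.2** (D'Acunto and Kurdyka, 2021). *A gradient trajectory of a polynomial of degree $q$ in $n$ variables that stays in a ball of radius $r$ has length at most $rA(n,q)$, where $A(n,q)$ depends only on $n$ and $q$.*
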